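# Topological Capacity of Norm-Bounded ReLU Networks with Application to Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many topological features the decision boundary of a ReLU network can have when its weight norms are bounded but its width and biases are not. We work on the unit cube in a fixed dimension $d$, and count the homology classes of any fixed degree below $d$ that survive thickening the boundary to the margin band. If the product of the spectral norms is at most $R$ times the margin, the largest count is $\Theta(R^{d/2})$ with one hidden layer and $R^{2d/3+o(1)}$ with two. The exponent stays at $2d/3$ exactly as long as the depth is $o(\log R)$, and the Lipschitz limit $\Theta(R^d)$ is reached exactly when the depth is $\Omega(\log^2R)$. Under the path norm, the largest count is $\Theta(R^{d/2})$ at every depth.

## 1 Introduction

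Choosing a classifier for a dataset requires comparing the difficulty of the data with the capacity of the model. Ramamurthy, Varshney and Mody [1] proposed to measure both by the persistent homology of the decision boundary, and reported that pre-trained networks do better on data of matching topological complexity. The data side of this comparison has a theory: the homology of a decision boundary can be estimated from random [1] or actively chosen [2] labels. Much less is known about how much topology a given model can express.

In this paper, we answer this question for ReLU networks in terms of their depth and their *normalized margin*, the ratio of the margin to a norm of the weights. Normalized margins are a standard description of overparameterized networks [8, 9], for which the number of neurons says little.

Earlier work on topological capacity counts neurons. Bianchini and Scarselli [4] bounded the Betti numbers of decision regions in terms of the architecture, and Guss and Salakhutdinov [3] studied the question empirically. Ergen and Grillo [5] showed that deep ReLU networks attain exponentially larger Betti numbers than shallow ones of the same size. Recent bounds for smooth activations appear in [6, 7]. All of these bounds grow with the width, and [1] points out that bounds of this type are too loose to guide model selection.

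The only width-free bound we know of uses just the Lipschitz constant: an $R$-Lipschitz function on the cube has $O(R^d)$ features of unit persistence [10]. The sharper bar counts of [11] require more Sobolev regularity than ReLU networks have in high dimension. Norm-constrained ReLU networks are also known to miss some Lipschitz functions [12, 13, 14], and a recent preprint [15] bounds the depth they need to approximate distance functions. Norm-based separations between two and three layers, as the input dimension grows, are proved in [16]. These works do not count topological features.

The main steps of our analysis are as follows. We cut the domain recursively into cells adapted to the network, so that after reaching diameter $t$ there are about $t^{-d}$ cells. The neurons that switch inside a cell carry only about a fraction $t$ of the squared gradient of their layer. The layer is therefore within about $t\sqrt t$ of an affine map, and we show that this exponent $3/2$ survives composition. An affine function contributes boundedly many features per cell, so setting $Rt^{3/2}=1$ gives $R^{2d/3}$.

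Write $B_j(R,L)$ for the largest number of degree-$j$ features of the decision boundary in $[0,1]^d$ that survive at margin $1$. The maximum is over networks with at most $L$ hidden layers whose spectral norms have product at most $R$. For fixed $d\ge1$, $0\le j\le d-1$ and large $R$, our contributions are these.

1. We determine the growth of $B_j(R,L)$:

   | Hidden layers | $B_j(R,L)$ |
   |---|---|
   | $L=1$ | $\Theta(R^{d/2})$ |
   | $2\le L=o(\log R)$ | $R^{2d/3+o(1)}$ |
   | $L\ge\log R$ | $R^d\exp\big(-\Theta(\log^2R/L)+O(1)\big)$ |

   The middle row cannot be extended to depth proportional to $\log R$. Its upper bound also holds on a compact smooth $d$-dimensional data manifold in any ambient dimension.

2. We show that depth does not help under the path norm or the product of Frobenius norms. The capacity is then $\Theta(R^{d/2})$, with constants independent of the depth.

3. We derive a necessary condition for model selection. A network that separates two classes with a margin, outside a tube around their boundary, needs a norm-to-margin ratio of at least an explicit power of the Betti numbers of that boundary.

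The required facts about persistent homology are proved in the appendix. Throughout, labels are binary and homology has coefficients in a fixed field. The letters $c,C$ denote positive constants that may change from line to line and depend only on $d$ unless stated otherwise.

## 2 Margin Betti Numbers and Capacity Bounds

In this section, we define topological capacity and prove three upper bounds on it. A reader interested mainly in the constructions can go to Section 3 after Definition 1.

### 2.1 Networks and Their Norms

Let $\sigma(u)=\max(u,0)$ act coordinatewise. A network with $L\ge1$ hidden layers is a real-valued function
$$f=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,\qquad A_\ell(y)=W_\ell y+b_\ell ,$$
together with this parameterization. The widths are finite but arbitrary, and the biases are unrestricted. The *spectral product* and the *path norm* are
$$S(f)=\prod_{\ell=1}^{L+1}\|W_\ell\|,\qquad P(f)=|W_{L+1}|\,|W_L|\cdots|W_2|\,\rho .$$
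Here $\|W\|$ is the Euclidean operator norm, $|W|$ is the entrywise absolute value, and $\rho$ is the vector of Euclidean norms of the rows of $W_1$.

Both quantities bound the Lipschitz constant of $f$. Since $\||W|\|\le\|W\|_F$, we have $P(f)\le\prod_\ell\|W_\ell\|_F$. In particular, for input dimension $d$,
$$P(f)\le\sqrt d\,S(f)\qquad\text{when }L=1. \tag{1}$$

If $f$ is nonconstant and $S(f)\le R$, positive homogeneity of $\sigma$ lets us rescale the parameters so that
$$\|W_\ell\|\le1\quad(\ell\le L),\qquad\|W_{L+1}\|\le R. \tag{2}$$

### 2.2 Margin Betti Numbers

No norm bound controls the ordinary Betti numbers of $\{f=0\}$, because scaling $f$ leaves this set unchanged. We therefore count the features that persist up to a given margin.

**Definition 1.** For a compact set $X$ of inputs and $\gamma>0$, the $j$th *margin Betti number* of $f$ is
$$\beta_j^\gamma(f;X)=\operatorname{rank}\Big[H_j\big(X\cap\{f=0\}\big)\to H_j\big(X\cap\{|f|\le\gamma\}\big)\Big].$$
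Let $\Omega=[0,1]^d$. The *topological capacity* $B_j(R,L)$ is the supremum of $\beta_j^1(f;\Omega)$ over networks with at most $L$ hidden layers and $S(f)\le R$. We define $B_j^{\rm path}(R,L)$ in the same way with $P(f)\le R$.

Replacing $f$ by $f/\gamma$ reduces any margin to $1$, so $R$ stands for norm divided by margin.

### 2.3 Capacity Bounds

**Sketch of the theory:** Lemma 1 bounds a persistent rank by a sum over cells. Lemma 2 subdivides a simplex so that a family of neurons becomes much closer to affine, and Lemma 3 iterates this for a whole network. Together they give the exponent $2d/3$ in Theorem 1. Lemma 4 shows that one ReLU layer moves very little energy to fine scales, which gives Theorem 2 on very deep networks. Theorem 3 treats the path norm by convex duality.

A *cell* is a closed simplex or cube of dimension at most $d$. Given a continuous piecewise linear (PL) function $F$, write $Y_s=Y\cap\{F\le s\}$. For a cell $\Delta$ with relative boundary $\partial\Delta$, put
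$$b(\Delta,\delta)=\sup_s\ \operatorname{rank}\Big[H_*\big(\Delta_s,(\partial\Delta)_s\big)\to H_*\big(\Delta_{s+\delta},(\partial\Delta)_{s+\delta}\big)\Big],$$
where $H_*$ is the direct sum over all degrees. The following is a form of the subadditivity principle of [11]. It is proved in Appendix A.

**Lemma 1.**

(a) *If $\mathcal K$ is a finite complex of cells with underlying space $Y$, then for every $s$,*
$$\operatorname{rank}\big[H_*(Y_s)\to H_*(Y_{s+(d+1)\delta})\big]\le\sum_{\Delta\in\mathcal K}b(\Delta,\delta).$$
*If $Y$ is itself a cell, the same sum bounds $b(Y,(d+1)\delta)$.*

(b) *If $\big|F-|p|\big|\le\delta/2$ on $\Delta$ for a polynomial $p$ of degree at most $d$, then $b(\Delta,\delta)\le C$.*

Next we measure how close a neuron is to switching. For an affine function $a$ on a simplex $\Delta$, let
$$\operatorname{osc}_\Delta a=\max_\Delta a-\min_\Delta a,\qquad \nu_\Delta(a)=\Big(\operatorname{osc}_\Delta a-\min_\Delta|a|\Big)_+ .$$
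This quantity is positively homogeneous in $a$, equals $\operatorname{osc}_\Delta a$ if $a$ vanishes somewhere on $\Delta$, and satisfies
$$|\nu_\Delta(a)-\nu_\Delta(a')|\le3\max_\Delta|a-a'|. \tag{3}$$

We use the $\varepsilon$-net theorem [20]. For a set system of bounded VC dimension on a finite probability space and $0<\varepsilon\le1/2$, it provides $O(\varepsilon^{-1}\log\varepsilon^{-1})$ points that meet every set of measure at least $\varepsilon$. The recursive use of the next lemma follows the idea of hierarchical cuttings [19].

**Lemma 2.** *Let $(a_i)$ be a finite family of affine functions on a simplex $\Delta$ of dimension at most $d$, and let $r\ge2$ be an integer. There is a triangulation of $\Delta$ with at most $Q(r)=C(r\log^2r)^d$ simplices, counting all dimensions, each of which satisfies*
$$\operatorname{diam}\Delta'\le\frac{\operatorname{diam}\Delta}{r},\qquad\sum_i\nu_{\Delta'}(a_i)^2\le r^{-3}\sum_i\nu_\Delta(a_i)^2 .$$

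*Proof.* First take the hyperplanes on which a barycentric coordinate of $\Delta$ is a multiple of $1/((d+1)r)$. Any simplex $\Delta'$ inside one closed region of this arrangement satisfies
$$\operatorname{osc}_{\Delta'}a\le r^{-1}\operatorname{osc}_\Delta a\quad\text{for every affine }a. \tag{4}$$
This gives the bound on the diameter.

Let $I=\{i:\nu_\Delta(a_i)\ge\frac12\operatorname{osc}_\Delta a_i>0\}$. If $i\notin I$, then either $a_i$ is constant or $\min_\Delta|a_i|>\frac12\operatorname{osc}_\Delta a_i$. In both cases (4) gives $\nu_{\Delta'}(a_i)=0$. For $i\in I$, put
$$u_i=a_i/\operatorname{osc}_\Delta a_i,\qquad w_i=(\operatorname{osc}_\Delta a_i)^2 .$$
Then $|u_i|\le3/2$ on $\Delta$, and the total weight $w=\sum_{i\in I}w_i$ is at most $4\sum_i\nu_\Delta(a_i)^2$.

Let $\eta=1/(2r^2)$, and associate with each simplex $\Delta'\subseteq\Delta$ the set
$$I(\Delta')=\{i\in I:\nu_{\Delta'}(u_i)>\eta\}.$$
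The extrema of an affine function $u$ on $\Delta'$ occur at vertices, and $\min|u|=\max(0,\min u,-\max u)$. Membership in $I(\Delta')$ is thus a Boolean combination of at most $C$ linear inequalities in the coefficients of $u_i$. Hence these sets have VC dimension at most $C$. There is therefore a set $J\subseteq I$ of size at most $Cr\log r$ that meets every $I(\Delta')$ of weight at least $w/(8r)$. If $I$ is empty, take $J$ empty.

For each $i\in J$, add the hyperplanes $u_i=0$ and $u_i=\pm2^p\eta$, for all integers $p\ge0$ with $2^p\eta\le2$. There are now $n\le Cr\log^2r$ hyperplanes. Triangulate their arrangement in $\Delta$ barycentrically. A maximal flag of faces is determined by $\dim\Delta$ hyperplanes in order and a side of each, so there are at most $Cn^d$ simplices.

Let $\Delta'$ be one of them and let $i\in J$. On $\Delta'$, one of $\pm u_i$ takes all its values in $[0,\eta]$ or in an interval $[2^p\eta,2^{p+1}\eta]$. In the first case $\nu_{\Delta'}(u_i)\le\eta$, and in the second $\nu_{\Delta'}(u_i)=0$. So $I(\Delta')$ misses $J$ and has weight at most $w/(8r)$. Using (4) for the indices in $I(\Delta')$,
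$$\sum_i\nu_{\Delta'}(a_i)^2\le\frac{w}{8r}\cdot\frac1{r^2}+w\eta^2\le\frac{w}{4r^3}\le r^{-3}\sum_i\nu_\Delta(a_i)^2 .\qquad\square$$

A *$d$-dimensional data domain* is a set $X=\iota(|\mathcal K|)\subset\mathbb R^D$, where $\mathcal K$ is a finite simplicial complex of dimension $d$ and $\iota$ is an embedding that is $C^2$ on each closed simplex. The cube and compact smooth submanifolds are examples. In the next two statements, constants may also depend on $\mathcal K$ and on bounds for the first two derivatives of $\iota$. They do not otherwise depend on $D$.

**Lemma 3.** *Let $f$ have $L$ hidden layers and $S(f)\le R$. Fix an integer $r\ge2$ and put*
$$\theta=r^{-3/2},\qquad\kappa=3\sqrt{d+1},\qquad\Lambda=1+\kappa/\theta .$$
*Call the simplices of $\mathcal K$ generation $0$. Each simplex of each generation can be triangulated into at most $Q(r)$ simplices of the next generation so that, on every simplex of generation $m$, the function $f\circ\iota$ is within*
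$$C\,R\,\Lambda^L(4\theta)^m$$
*of an affine function. The triangulations of different simplices need not agree on common faces.*

*Proof.* Assume (2). We first linearize the network on an arbitrary simplex $\Delta$ contained in a simplex of $\mathcal K$. Let $y^0$ be the first-order Taylor polynomial of $\iota$ at a point of $\Delta$. For a fixed constant $K$, its error on $\Delta$ is at most
$$v_0(\Delta):=K(\operatorname{diam}\Delta)^{3/2}.$$
Define affine maps $a^\ell=W_\ell y^{\ell-1}+b_\ell$ recursively, where $y_i^\ell=a_i^\ell$ if $a_i^\ell\ge0$ throughout $\Delta$, and $y_i^\ell=0$ otherwise. Put
$$v_\ell(\Delta)=\Big(\sum_i\nu_\Delta(a_i^\ell)^2\Big)^{1/2}\quad(1\le\ell\le L),\qquad e_\ell(\Delta)=\sum_{0\le k<\ell}v_k(\Delta).$$

If $a_i^\ell$ does not change sign on $\Delta$, then $y_i^\ell=\sigma(a_i^\ell)$. Otherwise the two differ by at most $\operatorname{osc}_\Delta a_i^\ell=\nu_\Delta(a_i^\ell)$. Let $z^\ell$ be the true pre-activation of layer $\ell$ at the input $\iota(x)$. Since $\sigma$ is $1$-Lipschitz, induction gives, on $\Delta$,
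$$\|z^\ell-a^\ell\|\le e_\ell(\Delta)\quad(\ell\le L),\qquad|f\circ\iota-a^{L+1}|\le R\,e_{L+1}(\Delta). \tag{5}$$

We track all layers with one potential. For a sequence indexed by $0,\dots,L$, write $\|v\|_\Lambda^2=\sum_\ell\Lambda^{-2\ell}v_\ell^2$, and let $V(\Delta)=\|v(\Delta)\|_\Lambda$. Young's convolution inequality gives
$$\|e(\Delta)\|_\Lambda\le\frac{V(\Delta)}{\Lambda-1}=\frac\theta\kappa V(\Delta). \tag{6}$$
Each $a^\ell$ with $\ell\le L$ is $C$-Lipschitz, being obtained from $y^0$ by contractions and translations. Oscillations are attained at pairs of vertices, so $v_\ell(\Delta)\le C$. Thus $V\le C$ in generation $0$.

Now triangulate $\Delta$ by applying Lemma 2 to the single family $\{\Lambda^{-\ell}a_i^\ell\}_{1\le\ell\le L,\,i}$. Let $\Delta'$ be one of the resulting simplices. Set $\tilde v_0=v_0(\Delta')$, and for $\ell\ge1$ set
$$\tilde v_\ell=\Big(\sum_i\nu_{\Delta'}(a_i^\ell)^2\Big)^{1/2},$$
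which evaluates the *old* linearization on the *new* simplex. The two conclusions of Lemma 2 give $\|\tilde v\|_\Lambda\le\theta V(\Delta)$.

Let $a'^\ell$ be the linearization on $\Delta'$. By (5), $\|a^\ell-a'^\ell\|\le e_\ell(\Delta)+e_\ell(\Delta')$ at every point of $\Delta'$. Each coordinate of this difference is affine, so its absolute value is largest at one of at most $d+1$ vertices. Therefore
$$\sum_i\max_{\Delta'}|a_i^\ell-a_i'^\ell|^2\le(d+1)\big(e_\ell(\Delta)+e_\ell(\Delta')\big)^2 .$$
This exchange of sum and maximum is what keeps the width out of the bound. By (3),
$$v_\ell(\Delta')\le\tilde v_\ell+\kappa\big(e_\ell(\Delta)+e_\ell(\Delta')\big).$$
Taking norms and using (6) gives $V(\Delta')\le2\theta V(\Delta)+\theta V(\Delta')$. Since $\theta<1/2$, it follows that $V(\Delta')\le4\theta V(\Delta)$.

In generation $m$ we thus have $e_{L+1}\le2\Lambda^LV\le C\Lambda^L(4\theta)^m$, and (5) completes the proof. $\square$

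**Theorem 1.** *Let $X$ be a $d$-dimensional data domain and let $\varepsilon>0$. There is a constant $C_\varepsilon$ such that every network with $L\ge1$ hidden layers and $S(f)\le R$, where $R\ge1$, satisfies*
$$\sum_j\beta_j^1(f;X)\le C_\varepsilon^{\,L}\,R^{2d/3+\varepsilon}.$$

*Proof.* Put $q=r^{3/2}/(4(d+1))$. Fix $r$ so large that $q\ge2$ and $Q(r)\le q^{2d/3+\varepsilon}$. Let $\delta_m=\frac12(d+1)^{-m-1}$. The error in Lemma 3 is at most $\delta_m/4$ once $q^m\ge CR\Lambda^L$. Take the least such $m$, so that $q^m\le CqR\Lambda^L$.

Choose a PL function $F$ on $|\mathcal K|$ within $\delta_m/4$ of $|f\circ\iota|$. Lemma 1(b) gives $b(\Delta,\delta_m)\le C$ for each simplex of generation $m$. Apply Lemma 1(a) to each simplex of generations $m-1,\dots,0$ in turn, and finally to $\mathcal K$. Each application involves only one triangulation, so no compatibility between triangulations is needed. We obtain
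$$\operatorname{rank}\big[H_*(\{F\le\tfrac14\})\to H_*(\{F\le\tfrac34\})\big]\le C\,Q(r)^m\le C\,(CqR\Lambda^L)^{2d/3+\varepsilon}.$$
The map in Definition 1 factors through this one, because
$$\{f\circ\iota=0\}\subseteq\{F\le\tfrac14\}\subseteq\{F\le\tfrac34\}\subseteq\{|f\circ\iota|\le1\}.$$
Finally, $q$ and $\Lambda$ depend only on $d$ and $\varepsilon$. $\square$

*Remark.* Leaky ReLU, absolute value and MaxMin [13] layers can each be written as $U'\sigma(U\,\cdot)$ with $\|U'\|\|U\|$ bounded independently of the width. A constant factor per layer is absorbed by $C_\varepsilon^L$, so Theorem 1 also holds for these activations.

Theorem 1 says nothing when $L$ is a large multiple of $\log R$. There we need a loss per layer that is close to $1$. The map $u\mapsto\sigma(u)$ is bounded on the Sobolev spaces $H^s$ for $0\le s<3/2$ [17], and the interaction between positive and negative parts in these spaces is studied in [18]. We prove a dyadic version in which the loss is *quadratic* in the excess smoothness.

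For a continuous PL function $u$ on $[0,1]$, let $s_I(u)$ be the slope of its chord over an interval $I$. Let $E_mu$ be the step function equal to $s_I(u)$ on each dyadic interval $I$ of length $2^{-m}$. Put $E_{-1}u=0$ and $D_m=E_m-E_{m-1}$. Then $D_mu$ is the $m$th Haar component of $u'$. For $0<\alpha<1$, define
$$\langle u,w\rangle_\alpha=\sum_{m\ge0}(1+\alpha)^m\langle D_mu,D_mw\rangle_{L^2},\qquad\|u\|_\alpha^2=\langle u,u\rangle_\alpha .$$
The series converges because $\|D_mu\|_{L^2}^2=O(2^{-m})$ for PL functions.

**Lemma 4.** *If $0<\alpha\le1/128$, then $\|\sigma(u)\|_\alpha^2\le\exp(2^{13}\alpha^2)\,\|u\|_\alpha^2$.*

*Proof.* Write $u=g-h$ with $g=\sigma(u)$ and $h=\sigma(-u)$. Let $\mathcal S_m$ be the set of dyadic intervals of length $2^{-m}$ at whose endpoints $u$ has strictly opposite signs. Only these intervals contribute to $p_m=\langle E_mg,E_mh\rangle_{L^2}$. Their number is bounded in $m$, so $p_m=O(2^{-m})$. By orthogonality, $\langle D_mg,D_mh\rangle_{L^2}=p_m-p_{m-1}$, and summation by parts gives
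$$\langle g,h\rangle_\alpha=-\alpha\sum_{m\ge0}(1+\alpha)^mp_m. \tag{7}$$

Put $x_m(g)^2=\sum_{I\in\mathcal S_m}|I|\,s_I(g)^2$ and $x_{-1}(g)=0$. We claim that
$$x_m(g)\le x_{m-1}(g)/\sqrt2+2\|D_mg\|_{L^2}. \tag{8}$$
This is clear for $m=0$. For $m\ge1$, let $I\in\mathcal S_m$ have parent $J$ and sibling $I'$.

- If $J\in\mathcal S_{m-1}$, then $I'\notin\mathcal S_m$, and $s_I(g)=s_J(g)+D_mg|_I$.
- If $J\notin\mathcal S_{m-1}$, then the value of $u$ at the midpoint of $J$ is either above both endpoint values or below both. Hence $s_I(g)s_{I'}(g)\le0$, and $|s_I(g)|\le|s_I(g)-s_{I'}(g)|=2\big|D_mg|_I\big|$.

Each interval of $\mathcal S_{m-1}$ thus passes its slope to at most one interval of half its length, and Minkowski's inequality gives (8).

Since $\sqrt{(1+\alpha)/2}\le3/4$, inequality (8) implies
$$\Big(\sum_m(1+\alpha)^mx_m(g)^2\Big)^{1/2}\le8\|g\|_\alpha .$$
The same holds for $h$. As $|p_m|\le x_m(g)x_m(h)$, equation (7) gives $|\langle g,h\rangle_\alpha|\le64\alpha\|g\|_\alpha\|h\|_\alpha$. Consequently,
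$$\|u\|_\alpha^2\ge\|g\|_\alpha^2+\|h\|_\alpha^2-128\alpha\|g\|_\alpha\|h\|_\alpha\ge\big(1-(64\alpha)^2\big)\|g\|_\alpha^2 .$$
The claim follows from $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/4$. $\square$

**Theorem 2.** *If $R$ is sufficiently large and $L\ge\log R$, then every network with at most $L$ hidden layers and $S(f)\le R$ satisfies*
$$\sum_j\beta_j^1(f;\Omega)\le C\,R^d\exp\big(-c\log^2R/L\big).$$

*Proof.* Put $\omega=\exp(c_0\log^2R/L)$ with $c_0=2^{-19}/(2d+2)$. Then $1\le\omega\le\sqrt R$. Choose $t=2^{-m}$ in $[\omega/R,2\omega/R)$. For large $R$, we have $\frac12\log R\le m\le2L$.

Let $u$ be the restriction of $f$ to any unit segment of $\Omega$ parallel to an axis. For a vector-valued function on this segment, sum $\|\cdot\|_\alpha^2$ over the coordinates. This sum equals $1$ for the input, ignores biases, and is multiplied by at most $\|W\|^2$ under a matrix $W$. Lemma 4 therefore gives $\|u\|_\alpha^2\le R^2\exp(2^{13}\alpha^2L)$. With $\alpha=m/(2^{15}L)$, we obtain
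$$\|u'-E_mu\|_{L^2}^2\le(1+\alpha)^{-m}\|u\|_\alpha^2\le R^2\exp\Big(-\frac{m^2}{2^{17}L}\Big)\le R^2\omega^{-2d-2}.$$

Let $\Pi_i$ denote piecewise linear interpolation with mesh $t$ in coordinate $i$. By the Poincaré inequality on each dyadic interval, $f-\Pi_if$ has $L^2$ norm at most $tR\omega^{-d-1}\le2\omega^{-d}$ on *every* unit segment in direction $i$. For $k\ne i$, the operator $\Pi_k$ takes convex combinations of such segments, so it preserves this bound. Telescoping shows that the multilinear interpolant $p=\Pi_1\cdots\Pi_df$ satisfies
$$\|f-p\|_{L^2(\Omega)}\le2d\,\omega^{-d}.$$

Put $\delta=1/(d+1)$. Call a grid cube of side $t$ *bad* if $|f-p|>\delta/2$ somewhere on it. The function $f-p$ is $CR$-Lipschitz and $t\ge1/R$, so a bad cube contributes at least $cR^{-d}$ to $\|f-p\|_{L^2}^2$. Hence there are at most $CR^d\omega^{-2d}$ bad cubes.

Apply Lemma 1 with $F=|f|$. Every face $\Delta$ of a cube that is not bad has $b(\Delta,\delta)\le C$. A face of a bad cube can be divided into at most $C\omega^d$ cells on which $f$ varies by at most $\delta/(2(d+1))$, so it has $b(\Delta,\delta)\le C\omega^d$. Summing over the grid, with $s=0$ in Lemma 1(a), gives
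$$\sum_j\beta_j^1(f;\Omega)\le Ct^{-d}+CR^d\omega^{-2d}\omega^d\le CR^d\omega^{-d}.\qquad\square$$

For the path norm we use a different idea. ReLU networks are differences of convex functions [21]. Replacing both convex parts by their Moreau envelopes preserves critical values, a fact from optimization related to Toland duality [22, 23]. The proof below shows that it preserves persistent homology too.

**Theorem 3.** *Every network, of any depth, with $P(f)\le R$ and $R\ge1$ satisfies*
$$\sum_j\beta_j^1(f;\Omega)\le CR^{d/2}.$$

*Proof.* Say that a function has *type $K$* if it equals $g-h$, where $g$ and $h$ are convex and $K$-Lipschitz on $\mathbb R^d$. Applying $\sigma$ preserves the type, since $\sigma(g-h)=\max(g,h)-h$. A combination $\sum_iw_iu_i+b$ of functions of types $K_i$ has type $\sum_i|w_i|K_i$. By induction over the layers, $f$ has type $R$. Hence $F=|f|=\sigma(f)+\sigma(-f)$ has type $K=2R$.

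Write $F=g-h$ accordingly, and define
$$g^\sharp(y)=\min_{x\in\Omega}\Big(g(x)+\frac K2\|x-y\|^2\Big),\qquad h^\sharp(y)=\min_{x\in\mathbb R^d}\Big(h(x)+\frac K2\|x-y\|^2\Big).$$
These Moreau envelopes have $K$-Lipschitz gradients. Let $\Phi=g^\sharp-h^\sharp$ on $\Omega'=[-1,2]^d$, and consider on $\Omega\times\Omega'$ the function
$$G(x,y)=g(x)+\frac K2\|x-y\|^2-h^\sharp(y).$$

For fixed $y$, it is convex in $x$, with minimum $\Phi(y)$. For fixed $x$, it is a supremum of affine functions of $y$, hence convex in $y$. Moreover $G(x,y)\ge F(x)$, with equality at $y=x+\xi/K\in\Omega'$ for any subgradient $\xi$ of $h$ at $x$.

The relatively open set $\{G<s\}$ therefore projects onto both $\{F<s\}$ and $\{\Phi<s\}$, with convex fibers. Each projection is a homotopy equivalence: a partition of unity combines locally constant sections into a global section, and straight lines in the fibers retract onto it. The projections commute with inclusions as $s$ increases. Thus
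$$\sum_j\beta_j^1(f;\Omega)\le\operatorname{rank}\big[H_*(\{\Phi<\tfrac14\})\to H_*(\{\Phi<\tfrac34\})\big].$$

Triangulate $\Omega'$ with at most $CR^{d/2}$ simplices of diameter at most $cR^{-1/2}$. The PL interpolant $\tilde\Phi$ is then within $1/8$ of $\Phi$. The last map factors through the homology of $\{\tilde\Phi\le\frac12\}$, which is a polyhedral complex with at most $CR^{d/2}$ faces. $\square$

## 3 Networks of Maximal Topological Complexity

In this section, we construct networks that match the upper bounds. All of them compute sums of sawtooth functions. They differ in how much norm they spend on each tooth.

### 3.1 Notation

For an integer $k\ge1$, let $T_k(x)=\operatorname{dist}(2kx,2\mathbb Z)$ on $[0,1]$. This function has $k$ teeth of height $1$. As in [24], composition doubles the number of teeth: $T_k\circ T_1=T_{2k}$. For $0\le j\le d-1$, put
$$f_{k,j}(x)=4\Big(\sum_{i=1}^dT_k(x_i)-j-\frac12\Big).$$
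Running $d$ copies of a network for $T_k$ in parallel computes $f_{k,j}$ on $\Omega$. This keeps the depth and multiplies the spectral product by at most $4\sqrt d$.

**Lemma 5.** $\beta_j^1(f_{k,j};\Omega)\ge k^d$.

*Proof.* In the coordinates $y=2kx$, divide the domain into $k^d$ cubes with vertices in $2\mathbb Z^d$. On the band $\{|f_{k,j}|\le1\}$ we have $\sum_iT_k(x_i)<j+1$. So at most $j$ coordinates of $y$ are odd integers.

Project radially from the centers of the faces of dimension $d,d-1,\dots,j+1$ in turn. These projections preserve the set of odd coordinates, so a point of the band never lands on a center still to be used. They define a continuous map from the band to the $j$-skeleton of the grid.

From each cube, take the $(j+1)$-face through its lowest vertex that is parallel to the first $j+1$ axes. In this face, the $\ell^1$-sphere of radius $1/2$ about the center lies in $\{f_{k,j}=0\}$, and it projects homeomorphically onto the boundary of the face. A nonzero combination of these parallel faces has nonzero boundary, and the $j$-skeleton has no $(j+1)$-cells. Hence the $k^d$ spheres are independent in the homology of the skeleton, and so also in that of the band. $\square$

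### 3.2 Three Constructions

**Lemma 6.** *On $[0,1]$:*

(a) *$T_k$ is computed with one hidden layer and product of Frobenius norms at most $8k^2$.*

(b) *$T_k$ is computed with two hidden layers and spectral product at most $21k^{3/2}$.*

(c) *For every integer $\ell\ge2$, $T_1$ is computed with $2\ell$ hidden layers and spectral product at most $2e^{2/\ell}$.*

*Proof.* (a) Use the neurons $\sigma(x-i/(2k))$ for $0\le i<2k$. The output coefficients have absolute value at most $4k$, so the product is at most $\sqrt{2k}\cdot4k\sqrt{2k}$.

(b) Let the first layer be $h_i(x)=\sigma(x-i/(2k))$ for $0\le i\le2k$. Its weight vector has norm $\sqrt{2k+1}$. The hat functions
$$\varphi_p=h_{2p-2}-2h_{2p-1}+h_{2p},\qquad1\le p\le k,$$
are nonnegative, at most one of them is nonzero at any point, and $T_k=2k\sum_p\varphi_p$. Write $\varphi=Nh$. The absolute row sums of $N$ are $4$ and its absolute column sums are at most $2$, so $\|N\|\le3$.

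Adding the hats linearly would cost a factor $\sqrt k$. A second hidden layer adds them at constant cost. Choose a power of two $n$ with $k<n\le2k$. Let $U$ consist of $k$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$, divided by $\sqrt n$. Then $\|U\|=1$, and each column has exactly $n/2$ positive entries. Because at most one hat is active,
$$\sum_{i=1}^n\sigma\big((UNh)_i\big)=\frac{\sqrt n}2\sum_p\varphi_p .$$
So $T_k$ is obtained with all output weights equal to $4k/\sqrt n$, a vector of norm $4k$. The spectral product is at most $12k\sqrt{2k+1}\le21k^{3/2}$.

(c) We fold a line by many small projections, as in the quantum Zeno effect. Let $e,e'$ be orthonormal in $\mathbb R^2$. On the unit disk, projection onto the half-plane $\{\langle e,u\rangle\ge0\}$ is
$$u\mapsto\sigma(\langle e,u\rangle)\,e+\big(\sigma(\langle e',u\rangle+1)-1\big)\,e' ,$$
which is one hidden layer with orthogonal weights.

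Embed $[-1,1]$ as the horizontal axis, viewed as two rays at angles $0$ and $\pi$. Let $\vartheta=\pi/(2\ell)$. When the first ray has angle $\psi\le\pi/2-\vartheta$, project onto the half-plane of angles $[\psi+\vartheta,\psi+\vartheta+\pi]$. This fixes the second ray, turns the first by $\vartheta$, and shrinks it by the factor $\cos\vartheta$. After $\ell$ steps the first ray is vertical.

The mirror images of these $\ell$ projections fix the vertical ray and bring the second ray onto it. The vertical coordinate of the image of $x$ is now $|x|\cos^\ell\vartheta$. Since $\cos^\ell\vartheta\ge e^{-2/\ell}$ for $\ell\ge2$ and $T_1(x)=1-|2x-1|$, the claim follows. $\square$

### 3.3 Capacity as a Function of Depth

We now combine the constructions with Section 2 to obtain the main result.

**Theorem 4.** *Fix $d\ge1$ and $0\le j\le d-1$. For all $R\ge R_0(d)$, the following hold.*

(a) *For every $L\ge1$, both $B_j^{\rm path}(R,L)$ and $B_j(R,1)$ lie between $cR^{d/2}$ and $CR^{d/2}$. The same is true with the product of Frobenius norms in place of the path norm.*

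(b) *For every $L\ge2$ and $\varepsilon>0$,*
$$c\,R^{2d/3}e^{c\min(L,\log R)}\le B_j(R,L)\le C_\varepsilon^{\,L}R^{2d/3+\varepsilon}.$$

(c) *For every $L\ge\log R$,*
$$c\,R^de^{-C\log^2R/L}\le B_j(R,L)\le C\,R^de^{-c\log^2R/L}.$$

*In particular, as $R\to\infty$ with $L=L(R)\ge2$:*

- *$B_j(R,L)=R^{2d/3+o(1)}$ if and only if $L=o(\log R)$;*
- *$B_j(R,L)=R^{d-o(1)}$ if and only if $L/\log R\to\infty$;*
- *$B_j(R,L)=\Theta(R^d)$ if and only if $L=\Omega(\log^2R)$.*

*Proof.* The upper bounds follow from Theorems 1–3, inequality (1), and $P(f)\le\prod_\ell\|W_\ell\|_F$. The lower bounds in (a) follow from Lemmas 5 and 6(a) with $k=\lfloor c\sqrt R\rfloor$, since the product of Frobenius norms dominates both $S$ and $P$.

For the other lower bounds, compose $m$ copies of the network in Lemma 6(c) with the network in Lemma 6(b). This computes $T_{2^mk}$. By Lemma 5,
$$B_j(R,L)\ge(2^mk)^d\quad\text{whenever}\quad2\ell m+2\le L\ \text{ and }\ C_1k^{3/2}2^me^{2m/\ell}\le R, \tag{9}$$
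where $C_1=84\sqrt d$. Write $\lambda=\log_2R$.

For (b), take $\ell=20$, so that $2e^{2/\ell}\le2^{6/5}$. Take
$$m=\Big\lfloor\min\Big(\frac{L-2}{40},\frac\lambda2\Big)\Big\rfloor,\qquad k=\Big\lfloor\big(2^{-6m/5}R/C_1\big)^{2/3}\Big\rfloor .$$
Then $k\ge1$ for large $R$, and $2^mk\ge cR^{2/3}2^{m/5}$, as required.

For (c), note first that $B_j(R,L)\ge1$. This proves the lower bound when $L<8\lambda$, provided $C$ is large. Otherwise take $k=1$ and $\ell=\lfloor L/(4\lambda)\rfloor\ge2$. Both conditions in (9) hold for every integer $m\ge0$ with
$$2^m\le C_1^{-1}Re^{-16\lambda^2/L}.$$
The largest such $m$ gives the bound. If there is no such $m$, the bound follows from $B_j(R,L)\ge1$.

The three equivalences follow from (b), (c), and the monotonicity of $B_j$ in $L$. $\square$

## 4 Application to Model Selection

In the setting of [1], two classes overlap only in a tube around a decision boundary manifold $\mathcal M$, and the labeled Čech complex is used to estimate the Betti numbers of $\mathcal M$. Our bounds turn these numbers into requirements on any network that fits the classes. The tube need not have uniform width.

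**Corollary 1.** *Let $\mathcal M$ be a closed smooth hypersurface with a tubular neighborhood $\mathcal T\cong\mathcal M\times[-1,1]$ contained in $\Omega$, and let $\beta=\beta_j(\mathcal M)\ge1$. Suppose that a network $f$ with $L$ hidden layers satisfies $f>\gamma$ on $\mathcal M\times\{1\}$, $f<-\gamma$ on $\mathcal M\times\{-1\}$, and $|f|>\gamma$ on $\Omega\setminus\mathcal T$. Then for every $\varepsilon>0$,*
$$\frac{P(f)}\gamma\ge c\,\beta^{2/d},\qquad\frac{S(f)}\gamma\ge c_\varepsilon^{\,L}\,\beta^{3/(2d)-\varepsilon}.$$
*If moreover $S(f)/\gamma\le K\beta^{1/d}$ for some $K\ge1$, and $\beta$ is large enough in terms of $K$ and $d$, then $L\ge c_K\log^2\beta$.*

*Proof.* For small $\eta\in(0,\gamma)$, cover $\mathcal T$ by the relatively open sets $\mathcal T\cap\{f>-\eta\}$ and $\mathcal T\cap\{f<\eta\}$. Each contains one side of the tube, so the homology of each maps onto $H_j(\mathcal T)$. By the Mayer–Vietoris sequence, so does the homology of their intersection $\Omega\cap\{|f|<\eta\}$.

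Since $f$ is PL, this intersection deformation retracts onto $\Omega\cap\{f=0\}$ when $\eta$ is small. The resulting surjection onto $H_j(\mathcal T)\cong H_j(\mathcal M)$ factors through the margin band, which lies in $\mathcal T$. Hence $\beta_j^\gamma(f;\Omega)\ge\beta$.

The Lipschitz constant of $f/\gamma$ is at least $2/\sqrt d$, so the restriction $R\ge1$ costs only a constant. Theorems 3 and 1 now give the two inequalities.

For the last claim, apply Theorem 2 with $R=K\beta^{1/d}$ and depth $L'=\max(L,\lceil\log R\rceil)$. It gives $1\le CK^d\exp(-c\log^2R/L')$, so $L'\ge c_K\log^2\beta$. For large $\beta$, this forces $L'=L$. $\square$

The depth, norms and margin of a model can be reported without releasing its weights. Corollary 1 shows that these few numbers can rule the model out for a topologically complex dataset, however wide the model is. The condition is only necessary: a model that passes it need not fit the data.

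## 5 Conclusion

We have determined the growth of the topological capacity of ReLU networks of unrestricted width in terms of their normalized margin. Under the path norm, one hidden layer is already optimal up to a constant. Under spectral norms, a second hidden layer raises the exponent from $d/2$ to $2d/3$. Further layers leave the exponent unchanged until the depth is logarithmic, and squared logarithmic depth is necessary and sufficient to match general Lipschitz functions.

Two quantities remain undetermined. One is the subpolynomial factor at a fixed depth $L\ge2$. The other is the exact exponent when $L$ is a constant multiple of $\log R$, which Theorem 4 places strictly between $2d/3$ and $d$. Our constants depend on the dimension and have not been optimized, and the results concern what networks can represent rather than what training finds.

## A Persistent Ranks and Subdivision

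*Proof of Lemma 1.* (a) Let $U_s\to V_s\to W_s$ be exact at $V_s$ and compatible with maps that increase $s$. For $s\le s'\le s''$,
$$\operatorname{rank}[V_s\to V_{s''}]\le\operatorname{rank}[W_s\to W_{s'}]+\operatorname{rank}[U_{s'}\to U_{s''}]. \tag{10}$$
Indeed, the kernel of $V_s\to W_{s'}$ has codimension at most the first term. Its image in $V_{s'}$ comes from $U_{s'}$, so its image in $V_{s''}$ has dimension at most the second term.

Let $Y'$ be the underlying space of any subcomplex of $\mathcal K$. Let $Y^i$ be the union of $Y'$ with the $i$-skeleton, and put $Y^{-1}=Y'$. Since $F$ is PL, all sublevel sets are compact polyhedra. Excision gives isomorphisms, compatible with increasing $s$,
$$H_*(Y^i_s,Y^{i-1}_s)\cong\bigoplus_\Delta H_*\big(\Delta_s,(\partial\Delta)_s\big),$$
where $\Delta$ ranges over the $i$-cells not contained in $Y'$. Apply (10) to the exact sequence
$$H_*(Y^{i-1}_s,Y'_s)\to H_*(Y^i_s,Y'_s)\to H_*(Y^i_s,Y^{i-1}_s).$$
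By induction on $i$, the rank for the pair $(Y^i,Y')$ over any interval of length $(i+1)\delta$ is at most $\sum_{\dim\Delta\le i}b(\Delta,\delta)$. Taking $i=d$, with $Y'=\emptyset$ or $Y'=\partial Y$, proves the two claims.

(b) The map defining $b(\Delta,\delta)$ factors through $H_*(Z,Z\cap\partial\Delta)$, where $Z=\Delta\cap\{|p|\le s+\delta/2\}$. The set $Z$ is defined by boundedly many non-strict polynomial inequalities of bounded degree. So is $Z\cap\partial\Delta$, on which the product of the affine functions defining the facets also vanishes. By Milnor's theorem [25], the total Betti number of such a set is bounded in terms of the dimension and the sum of the degrees. The long exact sequence of the pair completes the proof. $\square$
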